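# The least possible discontinuity of a null space basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis for the null space of $A^T$ cannot in general be chosen continuously over all real $n\times t$ matrices $A$ of full rank. We ask how little discontinuity suffices when $s$ independent null vectors are required. For all $n,t,s$, and every open ball about a full rank matrix in any unitarily invariant norm, we find the least Hausdorff dimension of the set of discontinuities in the ball. With $m=n-t$, either this set can be made empty or its optimal codimension is $m$, $m-1+\rho(m-1)$ or $2m+1$, where $\rho$ is the Radon–Hurwitz function. This gives the exact radius of continuity about every matrix. We then minimize the Hausdorff measure of the discontinuities among matrices with orthonormal columns, in the canonical metric. We find the exact minimum when the optimal codimension lies between $8$ and $n-1$, apart from two families with $s\le2$, which we determine within a factor of two. The exact result covers complete bases for all $m\ge7$.

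## 1. Introduction.

Reduced Hessian methods in constrained optimization work with a matrix $Z$ whose columns span the null space of $A^T$, where the $n\times t$ matrix $A$ holds the constraint gradients. Their analysis is simplest when $Z$ depends continuously on $A$. Coleman and Sorensen (1984) showed how to arrange this near a given matrix. Byrd and Schnabel (1986) observed that theorems of Eckmann (1943), Adams (1962) and Whitehead (1963) forbid it globally, except in a short list of dimensions. They also proved that, if $\bar A$ has smallest singular value $\sigma_t$, there is a continuous basis on the open spectral norm ball of radius $\sigma_t$ about $\bar A$, and that for even $n-t$ every larger ball contains a discontinuity. These results leave two questions open.

> **Question 1:** Given a ball of matrices, what is the least dimension of the set in that ball on which a choice of $s$ independent null vectors is discontinuous? When can the set be empty?

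> **Question 2:** Among choices that attain the least dimension, how small can the measure of this set be?

There are general lower bounds of this kind. Starostka and Waterstraat (2013) bound the dimension of the singular set of a bundle morphism using Stiefel–Whitney, Pontryagin and Chern classes. Such stable classes vanish for the null space bundle, which is stably trivial. Ellis (2013) uses homology to bound the dimension and measure of the singular sets of statistical procedures. Our aim is to find the optimal values.

Section 2 answers Question 1 completely. It builds on the theorems of Adams and Whitehead and on the classical cell structure of Stiefel manifolds.

Section 3 treats Question 2 on the matrices with orthonormal columns. When $n-t\ge7$ we obtain the exact least measure for a complete basis, with no regularity assumed of the competing bases. We also obtain it for most partial bases, and we list the cases that remain open. The method is integral geometry, as used by Lê (1993) to find volume minimizing cycles in Grassmannians. It requires a sharp inequality for skew-symmetric matrices, which is proved in Section 4.

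## 2. The location and dimension of the discontinuities.

Throughout, $t\ge1$, $m=n-t$ and $1\le s\le m$. Following Byrd and Schnabel, a *partial null space basis function* $z$ assigns to each full rank $A\in\mathbb R^{n\times t}$ a matrix $z(A)\in\mathbb R^{n\times s}$ of rank $s$ with $A^Tz(A)=0$. Nothing else is assumed of $z$. We write $D(z)$ for the set of full rank matrices at which $z$ is discontinuous, and $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

If $q$ is an odd multiple of $2^{b}16^{e}$ with $0\le b\le3$, put $\rho(q)=2^b+8e$. Note that $\rho(q)\le q$. The known global result is the following.

**Theorem 2.1** (Eckmann, Adams, Whitehead). *A function $z$ with $D(z)=\emptyset$ exists exactly when $m=1$, or $t=1$ and $s<\rho(n)$, or $(n,t,s)$ is $(7,2,1)$ or $(8,3,1)$.*

Let $\|\cdot\|$ be a unitarily invariant norm, scaled to agree with the spectral norm $\|\cdot\|_2$ on rank one matrices. Then $\|\cdot\|_2\le\|\cdot\|$. Let $\bar A$ have singular values $\sigma_1\ge\dots\ge\sigma_t>0$, and put $\sigma_i=\infty$ for $i\le0$. Let $\sigma^{(2)}$ be the norm of a matrix whose nonzero singular values are $\sigma_{t-1},\sigma_t$, with $\sigma^{(2)}=\infty$ if $t=1$. For $0<r\le\infty$ let
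$$B=\{A:\|A-\bar A\|<r\},\qquad \Omega=\{A\in B:\operatorname{rank}A=t\}.$$

**Theorem 2.2.** *Define $c$ in the following three cases.*

*(a) If $s\ge\rho(m+1)$ and $r>\sigma_t$, let $c=m$.*

*(b) If $s<\rho(m+1)$, $m\ge3$ and $r>\sigma_{t+1-\rho(m-1)}$, let $c=m-1+\rho(m-1)$.*

*(c) If $s=1$, $m\equiv1\pmod4$, $m\ge9$ and $\sigma^{(2)}<r\le\sigma_{t+1-\rho(m-1)}$, let $c=2m+1$.*

*In these cases $\mathcal H^{nt-c}(D(z)\cap B)>0$ for every $z$, and for some $z$ the set $D(z)\cap B$ lies in a countable union of smooth simplices of dimension at most $nt-c$. In every other case some $z$ is continuous throughout $\Omega$.*

**Corollary 2.3.** *The largest $r$ for which some $z$ is continuous throughout $\Omega$ is $\sigma_t$ if $s\ge\rho(m+1)$. If $s<\rho(m+1)$, it is*
$$\begin{cases}\infty,&m=1,\\ \sigma_{t-1},&m\equiv3\pmod4,\\ \sigma_{t-3},&m=5,\\ \min\{\sigma^{(2)},\sigma_{t+1-\rho(m-1)}\},&m\equiv1\pmod4,\ m\ge9.\end{cases}$$

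For example, take $m=9$, $s=1$, $t\ge8$ and the spectral norm. A null vector can be chosen continuously up to radius $\sigma_{t-1}$. For $\sigma_{t-1}<r\le\sigma_{t-7}$ the best choice is discontinuous in codimension $19$, and for larger $r$ it is discontinuous in codimension $16$.

In case (a) the obstruction is a sphere, as in Byrd and Schnabel's proof. In cases (b) and (c) that sphere is no obstruction, and larger families of matrices are needed.

We first fix some notation. Let $E$ be the vector bundle whose fibre at a full rank matrix $A$ is the null space of $A^T$. An *$s$-field* is a set of $s$ continuous, everywhere independent sections. Let $V_k$ be the manifold of $(m+k)\times k$ matrices with orthonormal columns. We embed $V_{k-1}$ in $V_k$ by $Q\mapsto\operatorname{diag}(1,Q)$, which preserves $E$. Write $J=\binom I0$, with size given by the context, and $H_w=I-2ww^T$ for a unit vector $w$. We use two classical facts.

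* The map $w\mapsto H_wJ$ embeds $P_k=\mathbb{RP}^{m+k-1}/\mathbb{RP}^{m-1}$ in $V_k$, where $\mathbb{RP}^{m-1}$ is given by $J^Tw=0$. There is a cell structure on $V_k$ in which $V_{k-1}$ and $P_k$ are subcomplexes. The complex $P_k$ has its usual cells, of dimensions $0,m,\dots,m+k-1$, and all other cells of $V_k$ have dimension at least $2m+1$. Also $\dim V_2=2m+1$, and over $V_1=P_1=S^m$ the bundle $E$ is the tangent bundle. See James (1976).
* No map $\mathbb{RP}^{q+\rho(q)}/\mathbb{RP}^{q-1}\to S^q$ has degree one on the sphere $\mathbb{RP}^q/\mathbb{RP}^{q-1}$ (Adams (1962), Theorem 1.2).

Let $c(k)$ be the least dimension of a skeleton of $V_k$ over which $E$ has no $s$-field. Put $c(k)=\infty$ if there is none.

**Lemma 2.4.**
$$c(k)=\begin{cases}m,& s\ge\rho(m+1),\ k\ge1,\\ m-1+\rho(m-1),& s<\rho(m+1),\ m\ge3,\ k\ge\rho(m-1),\\ 2m+1,& s=1,\ m\equiv1\ (\mathrm{mod}\ 4),\ m\ge9,\ 2\le k<\rho(m-1),\\ \infty,&\text{otherwise.}\end{cases}$$
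*In the first two cases the $c(k)$-skeleton is $P_j$ with $j=c(k)-m+1$. In the third there is no $s$-field over $V_2$.*

**Proof.** By Theorem 2.1, $P_1$ has an $s$-field exactly when $s<\rho(m+1)$. This settles the first case and the case $k\le1$. Theorem 2.1 also settles $m=1$. So assume $s<\rho(m+1)$, $m\ge3$ and $k\ge2$. Then $m$ is odd.

The fibre of $E$ at $H_wJ$ is $H_w\mathbb R^m$, where $\mathbb R^m$ denotes the null space of $J^T$. Thus a unit section $y$ over $P_j$ with $y(J)=e$ corresponds, through $g(w)=H_w\,y(H_wJ)$, to a map
$$g:\mathbb{RP}^{m+j-1}\to S^{m-1}\quad\text{with}\quad g(w)=H_we\ \text{ on }\mathbb{RP}^{m-1}.$$
Such a map sends $\mathbb{RP}^{m-2}=\{w\in\mathbb R^m:w\perp e\}$ to $e$ and induces a homeomorphism $\mathbb{RP}^{m-1}/\mathbb{RP}^{m-2}\to S^{m-1}$. By Adams's theorem it cannot exist for $j=\rho(m-1)$.

For $j<\rho(m-1)$ it does exist. The Radon–Hurwitz construction gives anticommuting, orthogonal, skew-symmetric matrices $T_1,\dots,T_j$ of order $m-1$. Write $w=(x,\lambda_0,\dots,\lambda_j)$, where $(x,\lambda_0)\in\mathbb R^m$ and $\lambda_0$ is the coordinate along $e$. Then
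$$g(w)=\Bigl(-2\bigl(\lambda_0I+\textstyle\sum_{i\ge1}\lambda_iT_i\bigr)x,\ |x|^2-|\lambda|^2\Bigr)$$
is even, has unit length, and equals $H_we$ on $\mathbb{RP}^{m-1}$.

If $m\equiv3\pmod4$, then $\rho(m-1)=2$. So $P_1$ has an $s$-field and $P_2$ has none, and $c(k)=m+1$.

If $m\equiv1\pmod4$, then $s=1$. For $k\ge\rho(m-1)$ the preceding paragraphs give $c(k)=m-1+\rho(m-1)$, since this number is less than $2m+1$. For $k<\rho(m-1)$ they give a section over $P_k$, which is the $2m$-skeleton. If $m=5$, then $k\le3$ and Theorem 2.1 gives a section over all of $V_k$. If $m\ge9$, it shows that there is none over $V_2$. ∎

**Lemma 2.5.** *Let $X$ be a smooth manifold and $h:X\to V_k$ a continuous map, with $c(k)<\infty$. Then $h^*E$ has an $s$-field over the $(c(k)-1)$-skeleton of any smooth triangulation of $X$. It also has one outside a closed set that is a countable union of smooth simplices of codimension at least $c(k)$.*

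**Proof.** The first statement follows from cellular approximation, since homotopic maps induce isomorphic bundles. In the barycentric subdivision, the simplices disjoint from this skeleton form a closed subcomplex of codimension at least $c(k)$. Its complement deformation retracts onto the skeleton. ∎

**Proof of Theorem 2.2.** By orthogonal invariance we may take $\bar A=J\operatorname{diag}(\sigma_1,\dots,\sigma_t)$. Let $k$ be the number of singular values less than $r$.

*Construction.* Partition $A\in\Omega$ with a leading square block $A_{11}$ of order $t-k$. This block is invertible, because $\|A-\bar A\|_2<r\le\sigma_{t-k}$. The Schur complement
$$S=A_{22}-A_{21}A_{11}^{-1}A_{12}$$
is then a full rank $(m+k)\times k$ matrix. The map $y\mapsto(-A_{11}^{-T}A_{21}^Ty,\ y)$ takes the null space of $S^T$ isomorphically onto that of $A^T$. Hence $E|_\Omega\cong h^*E$, where $h(A)=S(S^TS)^{-1/2}\in V_k$.

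If $c(k)=\infty$, there is an $s$-field on $\Omega$. Otherwise we use Lemma 2.5. In either case we define $z$ arbitrarily where the field is undefined. By Lemma 2.4, this proves the existence statements except when $c(k)=2m+1$ and $r\le\sigma^{(2)}$.

In that case $s=1$ and $k<m$, and we need a section on all of $\Omega$. The distance from $\bar A$ to the matrices of rank at most $t-2$ is $\sigma^{(2)}$ (Mirsky (1960)). So $\Delta=B\setminus\Omega$ consists of matrices of rank $t-1$, and is a closed submanifold of $B$ of codimension $m+1$. In particular $\Omega$ is simply connected.

Sending $A\in\Delta$ to its kernel identifies $\Delta$ with an open subset of the vector bundle $\{([v],A):Av=0\}$ over $\mathbb{RP}^{t-1}$. The fibres of this subset are convex, and are nonempty exactly where $|\bar Av|<r|v|$. A partition of unity therefore shows that $\Delta$ is homotopy equivalent to $\{[v]:|\bar Av|<r|v|\}$. Shrinking the first $t-k$ coordinates of $v$ deforms that set onto $\mathbb{RP}^{k-1}$. For any abelian group $G$, the Thom isomorphism, with possibly twisted coefficients $\tilde G$, gives
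$$H^i(\Omega;G)\cong H^{i+1}(B,\Omega;G)\cong H^{i-m}(\Delta;\tilde G)=0\qquad(i\ge m+k).$$
Lemma 2.5 gives a section over the $2m$-skeleton of $\Omega$, and all later obstruction groups vanish. Hence there is a nowhere zero section on $\Omega$.

*Lower bound.* We first find a compact polyhedron $X$ of dimension $c$ and a map $f:X\to\Omega$ such that $f^*E$ has no $s$-field.

In case (c) take $X=V_2$ and $f(Q)=\operatorname{diag}(\sigma_1,\dots,\sigma_{t-2},\alpha Q)$ with $\alpha>0$ small.

In cases (a) and (b) take $X=P_j$, where $j=c-m+1\le k$. Write $\bar A=\operatorname{diag}(\Sigma_1,J\Sigma_2)$, where $\Sigma_2$ holds the last $j$ singular values. For a unit vector $w\in\mathbb R^{m+j}$ and $\delta>0$ put
$$u=J^Tw,\qquad v=\frac{\Sigma_2u}{|\Sigma_2u|},\qquad\alpha=\frac{\delta}{\delta+|u|},$$
$$f(w)=\operatorname{diag}\bigl(\Sigma_1,\ H_wJ\Sigma_2(I-(1-\alpha)vv^T)\bigr).$$
Set $f(w)=\bar A$ when $u=0$. Then $f$ is continuous on $P_j$, its values have full rank, and $f^*E\cong E|_{P_j}$. The only nonzero block of $f(w)-\bar A$ is
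$$-(1-\alpha)J\Sigma_2vv^T-2\alpha wu^T\Sigma_2.$$
Both terms have rank at most one, so $\|f(w)-\bar A\|\le(1+2\delta)\sigma_{t+1-j}$. This is less than $r$ for small $\delta$.

Now replace $f$ by a nearby piecewise linear map. For every sufficiently small matrix $b$, the map $f+b$ is homotopic to $f$ in $\Omega$. Its image must therefore meet $D(z)$. Thus the difference set $(D(z)\cap B)-f(X)$ contains a ball in $\mathbb R^{nt}$.

If $Y$ has diameter $\eta\le1$, then $Y-f(X)$ has outer Lebesgue measure at most $C\eta^{nt-c}$, where $C$ depends only on $f$. Summing over any cover of $D(z)\cap B$ shows that $\mathcal H^{nt-c}(D(z)\cap B)>0$. ∎

Lemma 2.4 also applies to matrices that depend on a parameter. By cellular approximation, every continuous full rank $A(x)$ on a polyhedron of dimension less than $c(t)$ has $s$ continuous independent null vectors. When $c(t)$ is finite, this fails for some polyhedron of dimension $c(t)$.

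## 3. The least measure of the discontinuities.

To compare measures we work on the compact manifold $V=V_t$. Give $O(n)$ the metric $\langle X,Y\rangle=\frac12\operatorname{tr}X^TY$. Give $V$ the canonical metric, for which $\pi(g)=gJ$ is a Riemannian submersion $O(n)\to V$.

Let $c=c(t)$ and $d=\dim V-c$. We assume $c<n$, which is to say that one of the first two cases of Lemma 2.4 holds. Define
$$\nu(K)=\frac{\mathcal H^d(K)}{\operatorname{vol}V},\qquad \mu=\inf_z\nu(D(z)\cap V),\qquad M_q=\frac1{\omega_c}\prod_{i=0}^{q-1}\frac{n-c+2i}{1+2i},$$
where $\omega_c$ is the volume of the unit sphere $S^c$. Call $(m,s)$ *exceptional* if $m$ is even and $s=1$, or if $m\equiv2\pmod4$ and $s=2$.

**Theorem 3.1.** *Suppose $c<n$.*

*(i) If $(m,s)$ is not exceptional and $c\ge8$, then $\mu=M_c$, and the infimum is attained.*

*(ii) If $(m,s)$ is not exceptional and $c<8$, then $c\in\{4,5,6\}$ and $\frac49M_c\le\mu\le M_c$.*

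*(iii) If $(m,s)$ is exceptional, then $c=m$ and $M_{m/2}\le\mu\le2M_{m/2}$.*

For a complete basis with $m\ge8$, the least measure is therefore
$$\frac1{\omega_m}\cdot\frac{t(t+2)\cdots(t+2m-2)}{1\cdot3\cdots(2m-1)}.$$
For $m=7$ and $t\ge2$, part (i) applies with $c=8$. For fixed $m\ge2$ and $s$, the least measure grows like $t^{c/2}$ in the exceptional cases and like $t^c$ in all others. If $m\ge8$ is divisible by $4$, two null vectors already cost exactly as much as a complete basis, while for large $t$ one costs far less.

We have not found the exact value in (ii) or (iii), and we do not determine it when $c=2m+1$.

The proof uses two lemmas. Put $j=c-m+1$. Let $\mathbb K=\mathbb Z$ if $c$ is odd or $(m,s)$ is exceptional, and $\mathbb K=\mathbb Z/2$ otherwise. The top cell of $P_j$ is a cycle over $\mathbb K$. Denote its class by $\gamma\in H_c(V;\mathbb K)$. Since $m\ge2$, the manifold $V$ is simply connected.

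**Lemma 3.2.** *If $\nu(D(z)\cap V)<\infty$ and $\epsilon>0$, there is a compact $d$-rectifiable set $K'\subset V$ that meets every cycle representing $\pm\gamma$ and satisfies $\nu(K')\le\nu(D(z)\cap V)+\epsilon$.*

**Proof.** *Step 1: there is a compact $K\subset D(z)\cap V$ with an $s$-field on $U=V\setminus K$.*

Let $\Pi_A$ be the orthogonal projector onto the null space of $A^T$. For $Q\in V\setminus D(z)$ choose $r_Q>0$ so that, for $A\in V$ within $2r_Q$ of $Q$, both $\|z(A)-z(Q)\|_2$ and $\|\Pi_Az(Q)-z(Q)\|_2$ are less than half the least singular value of $z(Q)$. Let $U$ be the union of the open balls of radius $r_Q$ about these points, with a subordinate locally finite partition of unity $\{\phi_Q\}$. Put
$$\tilde z(A)=\Pi_A\sum_Q\phi_Q(A)z(Q).$$
Given $A\in U$, let $Q_0$ have the largest radius among the $Q$ with $\phi_Q(A)>0$. All these $Q$ lie within $2r_{Q_0}$ of $Q_0$. So $\|\tilde z(A)-z(Q_0)\|_2$ is less than the least singular value of $z(Q_0)$, and $\tilde z(A)$ has rank $s$.

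*Step 2: $\gamma$ is not in the image of $H_c(U;\mathbb K)$.*

If $s=m$, discard one column. This does not change $c$, because $E$ is orientable, and it does not change whether the pair is exceptional. The space $F$ of orthonormal $s$-frames in $\mathbb R^m$ is then connected and simple. Put $G=\pi_{c-1}(F)$.

A random rotation of a given smooth $i$-disc in $V$ meets a set of diameter $\eta$ with probability $O(\eta^{\dim V-i})$. Since $\mathcal H^d(K)<\infty$, almost every rotation moves the disc off $K$ when $i<c$. Using small rotations, we see that the pair $(V,U)$ is $(c-1)$-connected.

Up to homotopy, then, $V$ is obtained from $U$ by attaching cells of dimension at least $c$. The first obstruction to extending $\tilde z$ is a class $\mathcal O\in H^c(V,U;G)$; see Steenrod (1951). Deform the inclusion of $P_j$ so that its $(c-1)$-skeleton lands in $U$. By naturality, the value $o\in G$ of $\mathcal O$ on the top cell is the obstruction to extending the induced field over that cell. By Lemma 2.4, $o\ne0$.

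We claim that $o\notin2G$ when $\mathbb K=\mathbb Z/2$. In that case $c$ is even. Suppose $o\in2G$.

If $c>m$, the cellular boundary of the top cell of $P_j$ is twice the $(c-1)$-cell. So the obstruction cocycle is a coboundary, and $P_j$ has an $s$-field. This contradicts Lemma 2.4.

If $c=m$, let $Y=S^{m-1}\cup_2e^m$ and let $q:Y\to S^m$ collapse $S^{m-1}$. For the same reason, $q^*TS^m$ has an $s$-field. Put $i=2$ if $m\equiv0\pmod4$ and $i=3$ if $m\equiv2\pmod4$. The pair is not exceptional, so $i\le s$, and $q$ lifts to the manifold of orthonormal $(i+1)$-frames in $\mathbb R^{m+1}$. The mod 2 cohomology of that manifold has classes $x_l$ of degree $l$ for $m-i\le l\le m$, with $x_m$ pulled back from the generator for $S^m$, and
$$Sq^ix_{m-i}=\binom{m-i}{i}x_m=x_m$$
(Borel (1953)). But $x_{m-i}$ pulls back to $H^{m-i}(Y;\mathbb Z/2)=0$, while $x_m$ pulls back to a nonzero class. This contradiction proves the claim.

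In every case, therefore, the image of $\mathcal O$ in $H^c(V;G\otimes\mathbb K)$ is nonzero on $\gamma$. It restricts to zero on $U$, which completes Step 2.

*Step 3: removing the unrectifiable part.*

If $d=0$, take $K'=K$. Otherwise embed $V$ isometrically in some $\mathbb R^N$, and split $K$ into a rectifiable part and a purely unrectifiable part $K_u$.

We use the following theorem of Bate (2020; Theorem 1.1 and its Euclidean case, stated after it). If $K_u$ is a purely $d$-unrectifiable subset of a closed set in Euclidean space and $\mathcal H^d(K_u)<\infty$, then the maps $f$ with $\mathcal H^d(f(K_u))=0$ are residual, hence dense, among the bounded 1-Lipschitz maps of that closed set into $\mathbb R^N$, in the supremum norm.

Choose such an $f$ on $V$ close to the inclusion, and follow it by the nearest point projection onto $V$. The resulting map $\phi:V\to V$ is homotopic to the identity and has Lipschitz constant as close to $1$ as we wish. So $K'=\phi(K)$ is compact and rectifiable, and satisfies the measure bound.

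By Alexander–Lefschetz duality, $\gamma$ comes from the complement of a compact set exactly when its Poincaré dual vanishes in the Čech cohomology of that set. If the dual vanished on $K'$, pulling back by $\phi$ would show that it vanishes on $K$. This contradicts Step 2. ∎

Let $\mathcal N$ be a $c$-dimensional space of skew-symmetric $n\times n$ matrices, with orthonormal basis $X_1,\dots,X_c$. For a standard Gaussian vector $x\in\mathbb R^n$ put
$$\Phi(\mathcal N)=\mathbb E\,|X_1x\wedge\dots\wedge X_cx|.$$
This does not depend on the choice of orthonormal basis.

Call $\mathcal N$ a *star* if it has a basis $e_ie_0^T-e_0e_i^T$, $1\le i\le c$, with $e_0,\dots,e_c$ orthonormal. For a star, the volume inside the expectation is $|x_0|^{c-1}(x_0^2+\dots+x_c^2)^{1/2}$, where $x_i=e_i^Tx$. Polar coordinates show that its mean is
$$\Phi_*=\frac{2^{c/2}\,\Gamma(c/2)\,\Gamma(c+\frac12)}{\sqrt\pi\,\Gamma(c)}.\tag{3.1}$$

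**Lemma 3.3.** *Let $n>c$. Then $\Phi(\mathcal N)\le\Phi_*$ if $c\ge8$, and $\Phi(\mathcal N)\le\frac94\Phi_*$ if $c\in\{4,5,6\}$.*

This lemma is proved in Section 4.

**Proof of Theorem 3.1.** The values of $c$ in (ii) and (iii) are read from Lemma 2.4.

*An intersection formula.* Let $W_0$ be the span of the last $c+1$ coordinate vectors, and let $\mathcal P=\{H_w:w\in W_0,\ |w|=1\}$. This is a projective space of radius $2$, with volume $2^{c-1}\omega_c$. Its tangent spaces, translated to the identity, are stars.

Let $L\subset O(n)$ be compact and rectifiable of codimension $c$, with finite measure. Let $\mathcal N_g$ be its normal space at $g$, translated on the left to the identity. For independent Haar distributed $a,b\in O(n)$, we claim that
$$\mathbb E\,\#(L\cap a\mathcal Pb)=\frac1{M_c\operatorname{vol}O(n)}\int_L\frac{\Phi(\mathcal N_g)}{\Phi_*}\,dg.\tag{3.2}$$
This is an instance of the Poincaré formula (Howard (1993)), which we derive to obtain the constant.

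For fixed $b$, apply the area formula to the map $(g,p)\mapsto g(pb)^{-1}$ from $L\times\mathcal P$ to $O(n)$. Its Jacobian is the absolute determinant of the projection onto $\mathcal N_g$ of the translated tangent space of $\mathcal Pb$. For random $b$, this tangent space is the star of a uniformly random orthonormal frame $w_0,\dots,w_c$. So the Jacobian is $|\det(w_l^TX_iw_0)_{l,i=1}^c|$.

The vectors $X_iw_0$ lie in $w_0^\perp$. Averaging first over $w_1,\dots,w_c$ and then over $w_0$ gives $\kappa\,\Phi(\mathcal N_g)/\mathbb E|x|^c$. Here $\kappa$ is the mean absolute determinant of a $c\times c$ block of a Haar matrix in $O(n-1)$. The QR factorization of a Gaussian matrix gives $\kappa$, and
$$\kappa=\frac{\Gamma(\frac{c+1}2)\Gamma(\frac{n-c}2)}{\sqrt\pi\,\Gamma(\frac n2)},\qquad\mathbb E|x|^c=\frac{2^{c/2}\Gamma(\frac{n+c}2)}{\Gamma(\frac n2)}.$$
By (3.1) and the duplication formula,
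$$\frac{2^{c-1}\omega_c\,\kappa\,\Phi_*}{\mathbb E|x|^c}=\omega_c\frac{\Gamma(\frac{n-c}2)\Gamma(c+\frac12)}{\Gamma(\frac{n+c}2)\Gamma(\frac12)}=\frac1{M_c}.$$
This proves (3.2).

*Lower bounds in (i) and (ii).* The projection $\pi(a\mathcal Pb)$ is parametrized by $[w]\mapsto H_wQ$, with $w\in W=aW_0$ and $Q=abJ$. The pairs $(W,Q)$ form a connected space containing $(W_0,J)$, so all these cycles represent $\pm\gamma$.

Take $L=\pi^{-1}(K')$, with $K'$ from Lemma 3.2. Its measure divided by $\operatorname{vol}O(n)$ is $\nu(K')$, and the left side of (3.2) is at least $1$. Lemma 3.3 gives $\nu(K')\ge M_c$ in (i) and $\nu(K')\ge\frac49M_c$ in (ii). Now let $\epsilon\to0$.

*Upper bounds in (i) and (ii).* It suffices to construct an $s$-field on $V$ outside a suitable closed set. We can then extend it arbitrarily to $V$, and to all full rank $A$ through $A\mapsto A(A^TA)^{-1/2}$.

Write $Q=[Q'\ Q'']$, where $Q'=\binom{Q_1}{Q_2}$ has $n-c$ columns and $Q_1$ is square. Let
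$$\Lambda=\{Q\in V:\det(I+Q_1)=0\}.$$
This is the familiar singular set of the Cayley transform for $Q'$; see Macías-Virgós, Pereira-Sáez and Tanré (2016). Off $\Lambda$ we use the block Householder formula (compare Sun and Bischof (1995))
$$Z=\binom0{I_c}-(Q'+J)(I+Q_1^T)^{-1}Q_2^T.$$
Multiplying out gives $Q'^TZ=0$ and $Z^TZ=I$. Hence $E\cong h^*E$ on $V\setminus\Lambda$, where $h(Q)=Z^TQ''\in V_{j-1}$. By Lemma 2.4, $c(j-1)>c$. By Lemma 2.5 there is thus an $s$-field outside a closed set consisting of $\Lambda$ and a set of $\mathcal H^d$-measure zero. When $c=m$, the columns of $Z$ themselves serve.

It remains to show that $\nu(\Lambda)\le M_c$. Let $T$ be the span of the first $n-c$ coordinate vectors. Then $L=\pi^{-1}(\Lambda)$ is the projection to $O(n)$ of the compact manifold
$$\{(g,[v]):v\in T,\ |v|=1,\ gv=-v\},$$
which has dimension $\dim O(n)-c$. So $L$ is rectifiable with finite measure, and almost every tangent space of $L$ is the image of a tangent space of this manifold.

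Differentiating $gv=-v$ shows that such a tangent vector $gX$ satisfies $Xv\in(I+g^T)(T\cap v^\perp)$. The vectors $y$ orthogonal to this subspace and to $v$ form a space of dimension at least $c$, and each $yv^T-vy^T$ is normal to $L$. Therefore $\mathcal N_g$ is a star almost everywhere, and the right side of (3.2) is $\nu(\Lambda)/M_c$.

On the left side, $a\mathcal Pb=\{H_wg:w\in W\}$, where $g=ab$ and $W=aW_0$ are independent. Almost surely $g\notin L$, so $I+g$ is injective on $T$. The equation $H_wgv=-v$ implies $(I+g)v=2(w^Tv)w$, and so $w\in W\cap(I+g)T$. This intersection is almost surely a line. Hence the left side of (3.2) is at most $1$.

*Part (iii).* Here we average as in Lê (1993). For a unit vector $v\in\mathbb R^t$, the map $p_v:Q\mapsto Q|_{v^\perp}$ is a Riemannian submersion onto a manifold of volume $\operatorname{vol}V/\omega_m$. Its fibres are unit $m$-spheres representing $\pm\gamma$. Their tangent vectors at $Q$ are the $yv^T$ with $Q^Ty=0$.

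Take an orthonormal basis of the normal space of $K'$ at $Q$. Let $C_1,\dots,C_m$ be its components in $\{Y:Q^TY=0\}\cong\mathbb R^{m\times t}$. Each has Frobenius norm at most $1$. The Jacobian of $p_v$ on $K'$ is
$$|\det[C_1v\ \cdots\ C_mv]|\le\frac1m\sum_i|C_iv|^m.$$
By the singular value decomposition of $C_i$ and the convexity of $\xi\mapsto\xi^{m/2}$, its mean over $v$ is at most $\mathbb E|v_1|^m=1/(\omega_mM_{m/2})$. Since $K'$ meets every fibre, the area formula gives $\nu(K')\ge M_{m/2}$.

For the upper bound let $\Lambda'=\{Q:e_n\in\operatorname{range}Q\}$, where $e_n$ is the last coordinate vector. Its normal space at $Q$ is $\{yv_0^T:Q^Ty=0\}$, where $v_0=Q^Te_n$. So the Jacobian of $p_v$ on $\Lambda'$ is $|v^Tv_0|^m$. Almost every fibre meets $\Lambda'$ twice, and hence $\nu(\Lambda')=2M_{m/2}$.

Off $\Lambda'$, the vector $\Pi_Qe_n$ is a null vector with nonzero last entry. This settles $s=1$.

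Suppose $m\equiv2\pmod4$ and $s=2$. Off $\Lambda'$, deleting the last row of $Q$ leaves a full rank matrix. We orthonormalize it and apply Lemmas 2.4 and 2.5 with $(m-1,1)$ in place of $(m,s)$. Since $m-1\equiv1\pmod4$, we obtain a continuous nonzero null vector outside a relatively closed set of codimension greater than $m$. Appending a zero entry gives a null vector of $Q^T$ independent of $\Pi_Qe_n$. ∎

## 4. An inequality for skew-symmetric matrices.

**Proof of Lemma 3.3.** Put $S=\sum X_i^TX_i$, so that $\operatorname{tr}S=2c$. Let $e_0$ be a unit eigenvector for its largest eigenvalue, which we write as $c(1-\epsilon)$. Decompose
$$X_i=a_ie_0^T-e_0a_i^T+B_i,\qquad a_i=X_ie_0\perp e_0,\qquad B_ie_0=0.$$
After an orthogonal change of basis in $\mathcal N$, we may assume $a_i=\alpha_ie_i$, with $e_0,\dots,e_c$ orthonormal and $\alpha_i\ge0$. Then $\alpha_i^2+\langle B_i,B_i\rangle=1$, and
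$$\sum\alpha_i^2=c(1-\epsilon),\qquad\sum\langle B_i,B_i\rangle=c\epsilon.$$
In particular $\epsilon\ge0$. Write $F(x)=|X_1x\wedge\dots\wedge X_cx|$.

The sequence $\Gamma(c+\frac12)^2/\bigl(\Gamma(c)^2(c-\frac14)\bigr)$ decreases to $1$. So (3.1) gives
$$\Phi_*\ge2^{c/2}\,\Gamma(c/2)\sqrt{(c-\tfrac14)/\pi}.\tag{4.1}$$

*Step 1: the cases covered by the trace.* The arithmetic–geometric mean inequality gives $F(x)\le(x^TSx/c)^{c/2}$, and this bound is convex in $S$.

The eigenvalues of $S/c$ lie in $[0,1]$ and sum to $2$, so $S/c$ is a convex combination of rank two orthogonal projectors. Hence $\Phi\le2^{c/2}\Gamma(c/2+1)$. For $c=4,5,6$ the ratio of this bound to $\Phi_*$ is $\frac{64}{35},\frac{128}{63},\frac{512}{231}$ respectively. This proves the second assertion.

From now on let $c\ge8$. If $\epsilon\ge\frac12$, then $2S/c$ is a convex combination of rank four orthogonal projectors, and so $\Phi\le\Gamma(c/2+2)$. By (4.1) this is at most $\Phi_*$ provided that
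$$\tfrac14\sqrt\pi\,c(c+2)\le2^{c/2}\sqrt{c-\tfrac14}.$$
At $c=8$ the left side is less than $36$ and the right side exceeds $44$. The right side grows by a larger factor at each step. So we may assume $\epsilon<\frac12$.

*Step 2: a pointwise bound that is exact for stars.* Write $x=\xi e_0+y$ with $y\perp e_0$. Put $y_i=e_i^Ty$ and $R=\sum_{i=1}^cy_i^2$. Let $Y$ be the matrix with columns $\xi a_i+B_iy$, and let $h=(\alpha_iy_i)_{i=1}^c$. Then
$$F^2=\det(Y^TY+hh^T).$$
Since $\sum a_i^TB_iy=e_0^TSy=0$, we have
$$\ell:=\frac1c\operatorname{tr}Y^TY=(1-\epsilon)\xi^2+\frac1c\sum|B_iy|^2.\tag{4.2}$$
Almost surely $\xi\ne0$ and $h\ne0$. Set
$$C=|h|^2,\qquad u=\frac h{|h|},\qquad\eta=\frac CR\le1,\qquad\theta=\frac C{C+\ell}.$$
These quantities and $\ell$ are unchanged when $\xi$ changes sign.

Apply Hadamard's inequality in an orthonormal basis that starts with $u$, and the arithmetic–geometric mean inequality to the other $c-1$ diagonal entries. Then use $1+\tau\le e^\tau$ in each factor. With $\zeta=|Yu|^2$ this gives
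$$F^2\le(C+\zeta)\Bigl(\frac{c\ell-\zeta}{c-1}\Bigr)^{c-1}\le\ell^{c-1}(C+\ell)\,e^{\theta(1-\zeta/\ell)}.\tag{4.3}$$

We now average over the sign of $\xi$. Write $Yu=p+q$, where $p=\xi\sum u_ia_i$ and $q=\sum u_iB_iy$. Put $a=|p|\sqrt{\theta/\ell}$ and $b=|q|\sqrt{\theta/\ell}$. The average of $e^{-\theta\zeta/(2\ell)}$ over the two signs is at most
$$e^{-(a^2+b^2)/2}\cosh(ab)\le e^{-\min(a^2,1)/2}.\tag{4.4}$$
To check (4.4) when $a\le1$, use $\cosh(ab)\le e^{a^2b^2/2}$. When $a\ge1\ge b$, use the same bound together with $a^2+b^2-a^2b^2\ge1$. When $a,b\ge1$, the left side is at most $\frac12(1+e^{-2})<e^{-1/2}$.

By Cauchy–Schwarz, $|p|^2=\xi^2\sum\alpha_i^4y_i^2/C\ge\eta\xi^2$. Put $\psi=\psi(\ell)=\max\{0,1-\xi^2/\ell\}$. Then $\min(a^2,1)\ge\theta\eta(1-\psi)$. By (4.3) and (4.4), the average $\bar F$ of $F$ over the two signs satisfies
$$\bar F^2\le\ell^{c-1}(C+\ell)\,e^{\theta(1-\eta)}e^{\theta\psi}.$$
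Let $\theta'=R/(R+\ell)\ge\theta$. Then
$$C+\ell=(R+\ell)\bigl(1-\theta'(1-\eta)\bigr)\le(R+\ell)e^{-\theta(1-\eta)},\qquad e^{\theta\psi}\le1-\theta'+\theta'e^\psi.$$
Therefore
$$\bar F\le G(\ell):=\bigl(\ell^c+R\,\ell^{c-1}e^{\psi(\ell)}\bigr)^{1/2}.\tag{4.5}$$

*Step 3: convexity.* For fixed $\xi$ and $R$, the function $G$ is convex on $\ell>0$. Indeed, $\ell e^{\psi(\ell)/(c-1)}$ is the maximum of the convex functions $\ell$ and $\ell\exp\bigl((1-\xi^2/\ell)/(c-1)\bigr)$. Its power $(c-1)/2$ is therefore convex, and $G$ is the Euclidean norm of a pair of nonnegative convex functions.

By the normal form of a skew-symmetric matrix, $B_i^TB_i$ is a nonnegative combination of rank two orthogonal projectors that annihilate $e_0$, with coefficients summing to $\langle B_i,B_i\rangle$. So (4.2) can be written as
$$\ell=(1-2\epsilon)\xi^2+\sum_l\beta_l\,\frac{\xi^2+|\Pi_ly|^2}2,\qquad\beta_l\ge0,\quad\sum\beta_l=2\epsilon,$$
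with such projectors $\Pi_l$. This is a convex combination, and $\mathbb E\,G(\xi^2)=\Phi_*$. By (4.5) it remains to prove that
$$\mathbb E\,G(L)\le\Phi_*\quad\text{for}\quad L=\tfrac12(\xi^2+|\Pi y|^2),$$
where $\Pi$ is any rank two orthogonal projector that annihilates $e_0$.

*Step 4: the endpoint.* The variable $L$ has the gamma distribution of shape $\frac32$ and scale $1$. The variable $U=|\xi|/\sqrt{2L}$ is independent of $L$ and uniform on $[0,1]$, and $\psi(L)=\max\{0,1-2U^2\}$. Hence
$$\delta:=\mathbb E(e^\psi-1)\le(e-1)\,\mathbb E\psi=(e-1)\sqrt2/3<0.811.$$
With $\tau=\sum_{i=1}^c|\Pi e_i|^2\in[0,2]$, we have
$$\mathbb E[R\mid L,U]=\tau L(1-U^2)+c-\tau.$$
Put
$$I_0=\mathbb E L^{(c-1)/2}=\frac{c\,\Gamma(c/2)}{\sqrt\pi},\qquad k=\frac{\mathbb E L^{(c+1)/2}}{I_0}=\frac c2+1.$$
Cauchy–Schwarz gives
$$(\mathbb E\,G(L))^2\le I_0\,\mathbb E\bigl[L^{(c-1)/2}(L+Re^\psi)\bigr]\le I_0^2\Bigl[k+\tau k\bigl(\tfrac23+\delta\bigr)+(c-\tau)(1+\delta)\Bigr].$$
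The last bracket increases with $\tau$. At $\tau=2$ it equals $(\frac{13}6+2\delta)c+\frac13$, which is at most $3.84c$ for $c\ge8$. By (4.1) it is enough that
$$3.84\,c^3\le2^c\bigl(c-\tfrac14\bigr).$$
At $c=8$ this reads $1966.08\le1984$. Both $2^c/c^2$ and $(c-\frac14)/c$ increase from there on, so it holds for all $c\ge8$. ∎
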